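# Sharp concentration for quadrature-based features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadrature-based features approximate a kernel by applying a random rotation to a fixed cubature rule on the sphere. The rotated nodes are dependent and the rule is designed only for polynomials, so its accuracy on other integrands is unclear. We prove that polynomial exactness by itself forces concentration. For every rule of degree $2m$ with positive weights on the sphere in $\mathbb R^d$, and every measurable $f$ with $|f|\le1$, the error after one Haar rotation exceeds $\varepsilon$ with probability at most
$$2\exp\big(-c_m\min\{d^m\varepsilon^2,\ d\,\varepsilon^{1/m}\}\big).$$
The second term is optimal in every degree. The corresponding moment bound is sharp for every rule with $O(d^m)$ nodes, the smallest possible order. We deduce pointwise and uniform error bounds for quadrature-based features of all degrees.

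## 1 Introduction

Random features [22] make kernel methods scalable by replacing a kernel with an inner product of short vectors. They apply to kernels of the form
$$k(x,y)=\mathbb E\,f_{xy}(w),\qquad w\sim\mathcal N(0,I_d),\qquad f_{xy}(w)=\phi(w^\top x)^\top\phi(w^\top y).\tag{1}$$
Examples are the Gaussian kernel, where $\phi=(\cos,\sin)$, and the arc-cosine kernel of order zero, where $\phi$ is a step function. For independent frequencies the analysis rests on Hoeffding's inequality, which only asks that the integrand be bounded.

Munkhoeva, Kapushev, Burnaev and Oseledets [21] estimate (1) with the stochastic spherical-radial rules of Genz and Monahan [10]. These take a fixed set of directions that integrates polynomials of some degree exactly, and turn the whole set by one random rotation. The degree gives a hierarchy of feature maps, with random Fourier features and orthogonal random features [24] at its first levels.

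The basic question about this hierarchy is what a higher degree guarantees. The integrands in (1) are not polynomials, and some are discontinuous. The terms of the sum are not independent either, although the proof of Proposition 3.1 in [21] treats them as such. The dependence grows with the degree: a rule of degree seven has at least order $d^3$ nodes, while the rotation has fewer than $d^2$ parameters. For general bounded integrands, the best exponential bound that we know of is $2e^{-cd\varepsilon^2}$, whatever the degree (see Section 5).

We answer this question for every fixed degree. Our results are the following.

- A randomly rotated positive rule of degree $2m$ obeys Hoeffding's inequality for $d^m$ independent samples, down to failure probability $\exp(-d^{m/(2m-1)})$. After that, the tail is $\exp(-c\,d\varepsilon^{1/m})$. The integrand need only be bounded, and nothing further is assumed about the nodes.
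- We prove lower bounds for both regimes. For every rule with $O(d^m)$ nodes, they determine all worst-case moments of the error up to constants.
- We obtain error bounds for kernel approximation with $n$ independent rotations. The uniform bound contains a term $1/n$ that does not decrease with the degree, and we show that this term is necessary.

## 2 Quadrature Rules and Random Features

Let $d\ge2$ and $m\ge1$, and let $\sigma$ be the uniform probability measure on $S^{d-1}$. Constants $c,C>0$ depend only on $m$ unless stated otherwise.

**Stochastic spherical rules.** A *positive rule of degree $t$* is a measure $\nu=\sum_{j=1}^N\omega_j\delta_{v_j}$, with distinct $v_j\in S^{d-1}$ and $\omega_j>0$, that agrees with $\sigma$ on all polynomials of degree at most $t$. For $Q\in SO(d)$ put
$$S_Q(f)=\sum_{j=1}^N\omega_jf(Qv_j),\qquad \mathcal E(f)=S_Q(f)-\int f\,d\sigma .$$
We take $Q$ to be Haar distributed, so the error $\mathcal E(f)$ has mean zero. Its $L^p$ norm is written $\|\mathcal E(f)\|_p$. The upper bounds below extend to $O(d)$ by conditioning on the determinant.

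**Stochastic spherical-radial rules.** Let $\rho$ be a $\chi(d)$ variable multiplied by an independent fair sign. An unbiased radial rule is a random linear functional $R$ with $\mathbb ER(h)=\mathbb Eh(\rho)$. With independent copies $R_j$, also independent of $Q$, the sum
$$\sum_{j=1}^N\omega_jR_j\big(t\mapsto f_{xy}(tQv_j)\big)\tag{2}$$
is an unbiased estimate of (1). We denote by $\hat k(x,y)$ the average of $n$ independent copies of (2).

**Explicit mapping.** For the simplest radial rule, $R(h)=h(\rho)$, we have $\hat k(x,y)=\psi(x)^\top\psi(y)$ with
$$\psi(x)=\Big[\sqrt{\omega_j/n}\;\phi\big(\rho_{ij}(Q_iv_j)^\top x\big)\Big]_{i\le n,\ j\le N}.\tag{3}$$
This map uses $D=nN$ frequencies.

**Number of nodes.** In a positive rule of degree $2m$,
$$\omega_j\le\int(v^\top v_j)^{2m}\,d\nu(v)\le(2m-1)!!\,d^{-m},\tag{4}$$
so $N\ge cd^m$; see also [7]. This order is attained in degree 3 by the cross-polytope and by the reflected simplex of [21], and in degree 5 by [18, Theorem 3.1]. Bondarenko and Mitin [5] attain it in degree 7 in prime dimensions, and projection [9, Corollary 3.6] then gives such rules in all dimensions.

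## 3 Error bounds

**Theorem 3.1.** *Let $\nu$ be a positive rule of degree $2m$ on $S^{d-1}$, and let $f$ be measurable with $|f|\le1$. For all $p\ge2$,*
$$\|\mathcal E(f)\|_p\le C\left[\sqrt{\frac p{d^m}}+\Big(\frac pd\Big)^m\right].\tag{5}$$
*Consequently, for all $\varepsilon>0$,*
$$\mathbb P(|\mathcal E(f)|\ge\varepsilon)\le2\exp\big(-c\min\{d^m\varepsilon^2,\ d\varepsilon^{1/m}\}\big).$$

Table 1 lists the degrees for which rules of minimal order were cited above.

| Degree | Nodes $N$ | Exponent in the tail | Matches $N$ independent samples at confidence $1-\delta$ when |
|---|---|---|---|
| 3 | $O(d)$ | $d\varepsilon^2$ | $\log(1/\delta)\le d$ |
| 5 | $O(d^2)$ | $\min\{d^2\varepsilon^2,d\varepsilon^{1/2}\}$ | $\log(1/\delta)\le d^{2/3}$ |
| 7 | $O(d^3)$ | $\min\{d^3\varepsilon^2,d\varepsilon^{1/3}\}$ | $\log(1/\delta)\le d^{3/5}$ |

*Table 1: Guarantees for a single rotation, up to constants.*

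We prove a more precise statement, which takes into account the variance of $f$ and the distribution of the nodes. Let $\mathcal H_j(E)$ be the space of symmetric traceless $j$-tensors on a Euclidean space $E$, with the Euclidean norm $|\cdot|$. Set
$$\theta_j=\sup\Big\{\int\langle h,v^{\otimes j}\rangle^2\,d\nu(v):\ h\in\mathcal H_j(\mathbb R^d),\ |h|=1\Big\}.$$
Cauchy–Schwarz in one index of $h$ gives $\theta_{j+1}\le\theta_j$. Exactness gives
$$\theta_j=\frac{j!}{d(d+2)\cdots(d+2j-2)}\asymp d^{-j}\qquad(0\le j\le m).\tag{6}$$
Let $e(f)$ be the distance in $L^2(\sigma)$ from $f$ to the polynomials of degree less than $2m$.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, for all $p\ge2$,*
$$\|\mathcal E(f)\|_p\le C\Big[\sqrt{p\,\theta_{2m}}\;e(f)+B_p\Big],\qquad B_p=\Big(\frac pd\Big)^m+\sum_{j=1}^m\Big(\frac pd\Big)^{j/2}\sqrt{p\,\theta_{2m-j}} .$$

For $p\le d$ this implies (5), because $\theta_j\le\theta_m\le Cd^{-m}$ when $j\ge m$. For $p>d$, (5) follows from $|\mathcal E(f)|\le2$. The tail bound is Markov's inequality with $p$ a small multiple of $\min\{d^m\varepsilon^2,d\varepsilon^{1/m}\}$. If that $p$ is below 2, the bound is trivial for small $c$.

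Larger rules can do better. If $\theta_j\le C(N^{-1}+d^{-j})$ for all $j\le2m$, then Theorem 3.2 replaces $\sqrt{p/d^m}$ in (5) by $\sqrt{p/N}$.

The proof is in Appendix A. It uses a differential operator $\mathcal D$ of order $2m$ whose kernel consists of polynomials that the rule integrates exactly. Modulo this kernel, the heat flow writes $f$ as a sum over scales of terms $\mathcal D^*u$. Along Brownian motion on $SO(d)$, each term becomes a Gaussian chaos of degree $2m$. Its coefficient tensor is an average over the nodes, and positivity and exactness make such averages small.

We now turn to lower bounds. Put $\mathcal W_p(\nu)=\sup_{|f|\le1}\|\mathcal E(f)\|_p$.

**Proposition 3.3.** *Let $\nu$ be a positive rule of degree $2m$ with $N$ nodes, and let $2\le p\le d$.*

1. *$\mathcal W_p(\nu)\ge c\sqrt{p/N}$.*
2. *If some weight is at least $\alpha d^{-m}$, then $\mathcal W_p(\nu)\ge c_{m,\alpha}(p/d)^m$.*
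3. *For all $m$ and $d$, some positive rule of degree $2m$ has a weight at least $(2d)^{-m}$.*

The proof is in Appendix B. Parts 2 and 3 show that the second term of (5) cannot be improved for any $m$. Since some weight is always at least $1/N$, we also obtain a two-sided estimate.

**Corollary 3.4.** *Every positive rule of degree $2m$ with at most $Ld^m$ nodes satisfies*
$$\mathcal W_p(\nu)\asymp\min\Big\{1,\ \sqrt{p/d^m}+(p/d)^m\Big\}\qquad(p\ge2),$$
*with constants depending only on $m$ and $L$.*

## 4 Kernel approximation

Let $\hat k$ be built from $n$ rotations of a positive rule of degree $2m$. The proofs for this section are in Appendix C.

**Proposition 4.1.** *Fix $x,y$, and suppose that $|R(t\mapsto f_{xy}(tz))|\le1$ for all unit vectors $z$. Then*
$$\mathbb P\big(|\hat k(x,y)-k(x,y)|\ge\varepsilon\big)\le2\exp\big(-cn\min\{d^m\varepsilon^2,\ d\varepsilon\}\big).$$

After rescaling, this covers the map (3) for every bounded measurable $\phi$.

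**Proposition 4.2.** *Let $k(x,y)=e^{-|x-y|^2/2}$, and use the map (3). Let $\mathcal X\subset\mathbb R^d$ have diameter $l$, and let $\varepsilon,\delta\in(0,1)$. Then $\sup_{\mathcal X\times\mathcal X}|\hat k-k|\le\varepsilon$ with probability at least $1-\delta$, provided that*
$$n\ge C\Big(\frac1{d^{m-1}\varepsilon^2}+\frac1\varepsilon\Big)\log\frac{2d(1+l)}{\varepsilon\delta}.$$
*Conversely, if $\mathcal X$ is the unit ball, some weight is at least $\alpha d^{-m}$, and $d\ge d_0(m,\alpha)$, then*
$$\mathbb E\sup_{\mathcal X\times\mathcal X}|\hat k-k|\ge c_{m,\alpha}/n.$$

For a rule with $O(d^m)$ nodes, the sufficient number of frequencies is $D\approx d/\varepsilon^2+d^m/\varepsilon$, up to the logarithm. The first term is the familiar one for independent features [22, 23]. The second comes from sharing a rotation among many nodes.

## 5 Related work

Genz and Monahan [10] establish unbiasedness and polynomial exactness of stochastic spherical-radial rules. Mean squared errors have been analyzed for particular kernels, for orthogonal features in [8, 24] and for spherical-radial features in [3]. Lin et al. [20] obtain exponential bounds for orthogonal sampling of certain ridge functions through negative dependence.

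For arbitrary integrands, the closest results concern random orthonormal bases, which belong to the case $m=1$. Goldstein et al. [11] prove a variance bound of order $1/d$. Barthe et al. [2] prove Brascamp–Lieb inequalities on $SO(d)$, using the heat flow method of Carlen, Lieb and Loss [6]. These imply the tail $2e^{-cd\varepsilon^2}$, so Theorem 3.1 is new only for $m\ge2$. Lemma A.5 below adapts their argument. Klartag and Regev [17] prove a sampling theorem for arbitrary sets when the rotated object is a subsphere.

Higher-order concentration inequalities [1, 4, 12] require bounds on derivatives. Like Adamczak and Wolff [1], we reduce to Latała's estimate for Gaussian chaoses [19]. Here the necessary bounds come from the cubature rule. Representing an operator as a conditional expectation of a martingale transform is an idea of Gundy and Varopoulos [13].

## 6 Conclusion

The degree of a positive stochastic spherical rule controls its error on all bounded integrands, and Theorem 3.1 gives the exact order of this error for rules with $O(d^m)$ nodes. For $m\ge4$ we do not know whether the first term of (5) is optimal. By Proposition 3.3, improving it would improve the classical lower bound $N\ge cd^m$. We have not tracked the dependence of the constants on $m$. The proof uses Haar rotations and does not cover the butterfly matrices of [21].

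# Appendix

## A Proof of Theorem 3.2

Put $r=2m$. We may assume $d\ge5$, since otherwise $B_p\ge2^{-m}$. We may also assume that $f$ is a polynomial. Indeed, convolution with nonnegative polynomial kernels gives polynomials bounded by 1 that converge to $f$ in $L^p$, and $\|\mathcal E(g)\|_p\le2\|g\|_p$ for every $g$.

### A.1 Notation and two cited inequalities

Let $\mathfrak g$ be the space of skew-symmetric $d\times d$ matrices, with $\langle X,Y\rangle=\frac12\operatorname{tr}X^\top Y$. Pairings are extended bilinearly to complex vectors. Write
$$a\wedge z=az^\top-za^\top=J_za,\qquad\text{so that}\qquad\langle X,a\wedge z\rangle=a^\top Xz .$$
For a unit vector $z$, the map $J_z$ kills $z$ and is an isometry on $z^\perp$.

An element $X\in\mathfrak g$ differentiates functions on the sphere along $e^{tX}z$, and functions on $SO(d)$ along $e^{tX}Q$. For an orthonormal basis $(X_\alpha)$ of $\mathfrak g$, let $\nabla^rg\in\mathfrak g^{\otimes r}$ have coordinates $X_{\alpha_1}\cdots X_{\alpha_r}g$. On either space put
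$$\Delta=\sum_\alpha X_\alpha^2,\qquad P_t=e^{t\Delta}.$$
These operators commute with every $X$, and act on tensor-valued functions coordinatewise. On spherical harmonics of degree $j$, the operator $-\Delta$ equals $\lambda_j=j(j+d-2)$. We write $Sg$ for the function $Q\mapsto S_Q(g)$. Then $XS=SX$ and $P_tS=SP_t$.

For an $r$-tensor $A$ and a partition $\pi$ of its indices, let $\|A\|_\pi$ be the supremum of $\langle A,\bigotimes_{I\in\pi}T_I\rangle$ over unit tensors $T_I$.

**Latała's inequality [19].** If $G_1,\dots,G_r$ are independent standard Gaussian vectors and $p\ge2$, then
$$\|\langle A,G_1\otimes\dots\otimes G_r\rangle\|_p\le C_r\sum_\pi p^{|\pi|/2}\|A\|_\pi.\tag{7}$$
For symmetric traceless $A$ and standard Gaussian $\xi$, the same bound holds for $\langle A,\xi^{\otimes r}\rangle$. To see this, condition the variable in (7) on $\xi=r^{-1/2}\sum G_i$. The conditional expectation is $r^{-r/2}\langle A,\xi^{\otimes r}\rangle$.

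**Hitczenko's inequality [15].** We use the following case. Let $A_n$ be $\mathcal F_n$-measurable, and let $\xi_n$ be $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. Let $(\xi_n')$ be a copy of $(\xi_n)$ independent of everything else. For a measurable function $\Phi$, finite sums and $p\ge1$,
$$\Big\|\sum_n\Phi(A_n,\xi_n)\Big\|_p\le K\Big\|\sum_n\Phi(A_n,\xi_n')\Big\|_p,\tag{8}$$
where $K$ is an absolute constant.

### A.2 The operator $\mathcal D$

Let
$$\mathcal Z=\{a\wedge b:\ a,b\in\mathbb C^d,\ a^\top a=a^\top b=b^\top b=0\}.$$
Every $Z\in\mathcal Z$ satisfies $Z^2=0$. Let $V_j\subset\mathfrak g^{\otimes j}$ be the real span of the real and imaginary parts of $Z^{\otimes j}$, for $Z\in\mathcal Z$. Its elements are symmetric and traceless, and $V_r\subset V_b\otimes V_{r-b}$. The nonzero elements of $\mathcal Z$ form the orbit of a highest root vector. Hence $V_r$ is the irreducible representation of highest weight $(r,r,0,\dots,0)$, and its Casimir eigenvalue is $2r(r+d-3)$.

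Let $\Pi$ be the orthogonal projection onto $V_r$, and define
$$\mathcal D=\Pi\nabla^r,\qquad U_z=\Pi J_z^{\otimes r}\mathcal H_r(z^\perp)\subset V_r .$$
Write $\mathcal D^*$ for the $L^2$ adjoint. A *section* is a smooth map $u$ on the sphere with $u(z)\in U_z$.

For $T\in V_j$, define $T[x_1,\dots,x_j]\in(\mathbb R^d)^{\otimes j}$ by linear extension of
$$Z^{\otimes j}[x_1,\dots,x_j]=Zx_1\otimes\dots\otimes Zx_j .$$
This is the adjoint of $J_{x_1}\otimes\dots\otimes J_{x_j}$ applied to $T$. Since $ZZ^\top=0$,
$$\sum_{i=1}^dT[\dots,e_i,\dots,e_i,\dots]=0.\tag{9}$$

**Lemma A.1.** *For every smooth $g$ on the sphere, $\mathcal Dg$ is a section. Every $u\in U_z$ can be written as*
$$u=\sum_{j=0}^mc_j\operatorname{Sym}h^{(j)},\qquad h^{(j)}=\sum_{i_1,\dots,i_j}\Big(J_z^{\otimes(r-2j)}\otimes J_{e_{i_1}}^{\otimes2}\otimes\dots\otimes J_{e_{i_j}}^{\otimes2}\Big)h,\tag{10}$$
*where $h\in\mathcal H_r(z^\perp)$, $|h|\le|u|$ and $|c_j|\le Cd^{-j}$. Here $\operatorname{Sym}$ averages over permutations of the $r$ factors.*

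*Proof.* Extend $g$ smoothly to a neighborhood of the sphere. For $Z\in\mathcal Z$, the identity $Z^2=0$ gives
$$\langle\mathcal Dg(z),Z^{\otimes r}\rangle=Z^rg(z)=\langle\partial^rg(z),(Zz)^{\otimes r}\rangle,\tag{11}$$
where $\partial^r$ is the Euclidean derivative. The vector $Zz$ is isotropic and orthogonal to $z$. We may therefore replace $\partial^rg(z)$ in (11) by its projection $h'$ onto $\mathcal H_r(z^\perp)$. Thus $\mathcal Dg(z)=\Pi J_z^{\otimes r}h'\in U_z$.

Next let $a\ne0$ be an isotropic vector in $z^\perp\otimes\mathbb C$. Let $\zeta$ be uniform on the unit sphere of $\{z,\operatorname{Re}a,\operatorname{Im}a\}^\perp$. Then $a\wedge(z+\mathrm i\zeta)\in\mathcal Z$. The odd moments of $\zeta$ vanish, and
$$\mathbb E\zeta^{\otimes2q}=\mu_q\operatorname{Sym}\Big(I-z\otimes z-\frac{a\otimes\bar a+\bar a\otimes a}{|a|^2}\Big)^{\otimes q},\qquad\mu_q=\prod_{i=0}^{q-1}\frac{2i+1}{d-3+2i}.$$
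Put $c_j=(-1)^j\sum_{q=j}^m\binom r{2q}\binom qj\mu_q$, so that $c_0\ge1$ and $|c_j|\le Cd^{-j}$. Let $Lh$ denote the sum in (10) with these coefficients. The map $x\mapsto a\wedge x$ kills $a$, so binomial expansion gives
$$L(a^{\otimes r})=\mathbb E\big(a\wedge(z+\mathrm i\zeta)\big)^{\otimes r}.$$
The tensors $a^{\otimes r}$ span $\mathcal H_r(z^\perp)\otimes\mathbb C$, so $L$ maps into $V_r$. Also $(a\wedge(z+\mathrm i\zeta))z=a$. Hence $(Lh)[z,\dots,z]=h$, which gives $|h|\le|Lh|$.

By (9), $h^{(j)}\perp V_r$ for $j\ge1$. Therefore $Lh=\Pi Lh=c_0\Pi J_z^{\otimes r}h$, and $L$ is an isomorphism onto $U_z$. ∎

**Lemma A.2.** *On the sphere, $\mathcal D$ kills polynomials of degree less than $r$, and*
$$\mathcal D^*\mathcal D=\gamma\prod_{j=0}^{r-1}(-\Delta-\lambda_j),\qquad\gamma\ge4^{-r}.\tag{12}$$
*Moreover, with $\kappa=r(r+d-3)$,*
$$|\mathcal DP_tg|^2\le e^{-2\kappa t}P_t|\mathcal Dg|^2.\tag{13}$$

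*Proof.* The first claim follows from (11). The operator $\mathcal D^*\mathcal D$ is a rotation-invariant differential operator of order at most $2r$. It is therefore a polynomial of degree at most $r$ in $\Delta$ [14, Chapter II]. It vanishes on harmonics of degrees $0,\dots,r-1$, which gives the product in (12).

Comparing principal symbols gives $\gamma=|\Pi(e_1\wedge e_3)^{\otimes r}|^2$. The matrix $Z=(e_1+\mathrm ie_2)\wedge(e_3+\mathrm ie_4)\in\mathcal Z$ has Hermitian norm 2 and satisfies $\langle Z,e_1\wedge e_3\rangle=1$. Testing against $Z^{\otimes r}$ gives $\gamma\ge4^{-r}$.

For (13), we show that every section satisfies
$$\sum_\alpha|X_\alpha u|^2\ge\kappa|u|^2.\tag{14}$$
Let $\varrho$ denote the action of $O(d)$, and of $\mathfrak g$, on $V_r$. Since $\varrho(e^{-tX})u(e^{tX}z)\in U_z$, differentiation gives
$$Xu(z)-\varrho(X)u(z)\in U_z.$$
Decompose $\mathfrak g=\mathfrak{so}(z^\perp)\oplus J_z(z^\perp)$, and take $X$ in the second summand. Reflection in the hyperplane $z^\perp$ fixes $U_z$ pointwise, because $r$ is even, and sends $X$ to $-X$. Thus $\varrho(X)u(z)\perp U_z$, and so $|Xu(z)|\ge|\varrho(X)u(z)|$.

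Sum $|\varrho(X)u(z)|^2$ over an orthonormal basis of $J_z(z^\perp)$. The result is $|u(z)|^2$ times the difference between the Casimir eigenvalue of $\mathfrak g$ on $V_r$ and that of $\mathfrak{so}(z^\perp)$ on $U_z\cong\mathcal H_r(z^\perp)$. This difference is $2r(r+d-3)-r(r+d-3)=\kappa$, which proves (14).

For $u_t=\mathcal DP_tg$ we now have
$$(\partial_t-\Delta)|u_t|^2=-2\sum_\alpha|X_\alpha u_t|^2\le-2\kappa|u_t|^2,$$
and the maximum principle gives (13). ∎

### A.3 Averages over the rule

Let $\|A\|_{(b)}$ be the operator norm of a symmetric $r$-tensor, viewed as a matrix with $b$ row indices and $r-b$ column indices.

**Lemma A.3.** *Let $u$ be a section, let $Q\in SO(d)$, and put $A=S_Q(u)$. Then*
$$|A|^2\le C\theta_r\,S_Q(|u|^2).$$
*If $|u|\le1$ and $1\le b\le m$, then*
$$\|A\|_{(b)}\le C\Lambda_b,\qquad\Lambda_b=\sum_{j=b}^md^{-j/2}\sqrt{\theta_{r-j}} .$$

*Proof.* For $T\in V_b$ and $j\le b$, put
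$$q_{T,j}(z)^2=\sum_{i_1,\dots,i_j}\big|T[z,\dots,z,e_{i_1},\dots,e_{i_j}]\big|^2.$$
By (9), each coordinate on the right is a harmonic polynomial of degree $b-j$ in $z$. The squared norms of the coefficient tensors sum to $2^b|T|^2$, and symmetrizing them does not increase their norms. Hence
$$S_Q(q_{T,j}^2)\le2^b\theta_{b-j}|T|^2.\tag{15}$$

Now fix $0\le b\le m$. Since $A\in V_b\otimes V_{r-b}$, it suffices to test $A$ on $T\otimes T'$ with unit $T\in V_b$ and $T'\in V_{r-b}$. Expand $u(z)$ by (10). By (9), a term of $\operatorname{Sym}h^{(j)}$ contributes only if each of its $j$ repeated indices occurs once in $T$ and once in $T'$. Cauchy–Schwarz in these indices gives
$$|\langle u(z),T\otimes T'\rangle|\le C|u(z)|\sum_{j=0}^bd^{-j}q_{T,j}(z)\,q_{T',j}(z).$$
Average over the rotated nodes. The weights are positive, so we can apply Cauchy–Schwarz and (15). For $b=0$ this gives the first claim. For $|u|\le1$, using (6) as well, it gives
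$$\|A\|_{(b)}\le C\sum_{j=0}^bd^{-j}\sqrt{\theta_{b-j}\theta_{r-b-j}}\le C\sum_{j=b}^{2b}d^{-j/2}\sqrt{\theta_{r-j}}.$$
By (6), every term with $j\ge m$ is of order $d^{-m}$. So the sum is at most $C\Lambda_b$. ∎

These operator norms control all the norms in (7). If $A$ is symmetric and $\pi$ has $s\ge2$ blocks, then
$$\|A\|_\pi\le\|A\|_{(b)}\quad\text{for some $b=b(\pi)$ with }\min\{s-1,m\}\le b\le m.\tag{16}$$
It suffices to find a union of blocks of such a size, and we use Katona's cycle argument [16]. Arrange the blocks as consecutive arcs on a cycle of length $2m$. Let $b$ be the largest distance between two of their $s$ endpoints. The corresponding arc is a union of blocks. Suppose $b<m$, and place one endpoint at 0. All the others lie in the $b$ pairs $\{i,i-b-1\}$, $1\le i\le b$. The two points of a pair are at distance $b+1$, so each pair contains at most one endpoint. Thus $s\le b+1$.

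### A.4 Heat flow

Let $W_t$ be standard Brownian motion in $\mathfrak g$, and let $Q_t$ solve the Stratonovich equation $dQ_t=\sqrt2\,(\circ dW_t)\,Q_t$. Its generator is $\Delta$.

**Lemma A.4.** *Let $M$ be a polynomial on $SO(d)$, let $A\in V_r$, and put $\xi=W_h/\sqrt h$. If $Q_0=Q$, then*
$$\mathbb E\big[\langle A,\xi^{\otimes r}\rangle M(Q_h)\big]=(2h)^{r/2}\langle A,\mathcal DP_hM(Q)\rangle.\tag{17}$$
*The sections $a_t=t^{r/2}\mathcal DP_tf$ satisfy, for every $t_0>0$ and $t_n=2^{-n}t_0$,*
$$\sum_{i\ge n}P_{t_n-t_i}|a_{t_i}|^2\le r!,\qquad\sum_{n\ge0}\|a_{t_n}\|_2^2\le r!\,e(f)^2.\tag{18}$$

*Proof.* By Girsanov's theorem, for $Y\in\mathfrak g$,
$$\mathbb E\big[e^{\langle Y,W_h\rangle-h\langle Y,Y\rangle/2}M(Q_h)\big]=e^{h(\Delta+\sqrt2Y)}M(Q)=e^{\sqrt2hY}P_hM(Q).$$
The function $M$ lies in a finite-dimensional invariant space, so both sides are entire in $Y$. Substitute $Y=sZ$ with $Z\in\mathcal Z$, note that $\langle Z,Z\rangle=0$, and compare coefficients of $s^r$. This gives (17) for $A=Z^{\otimes r}$, and hence for all $A\in V_r$.

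Since $A$ is traceless, $\langle A,\xi^{\otimes r}\rangle$ has mean zero and variance $r!|A|^2$. Apply Cauchy–Schwarz to (17) with $h=t/2$ and $M(Q)=P_{t/2}f(Qz)$. This gives
$$|a_t|^2\le r!\,\Big[P_{t/2}\big((P_{t/2}f)^2\big)-(P_tf)^2\Big].$$
With this bound, both sums in (18) telescope. For the second sum, first subtract from $f$ its projection onto polynomials of degree less than $r$, which does not change $a_t$. ∎

Fix $t_0>0$ and $t_n=2^{-n}t_0$. Run $Q_t$ on $[0,t_0]$ from Haar measure, and put $Q^{(n)}=Q_{t_0-t_n}$. Call a finite sequence of sections $u_0,u_1,\dots$ *admissible* if
$$\sum_{i\ge n}P_{t_n-t_i}|u_i|^2\le1\qquad\text{for all }n.$$
In particular $|u_n|\le1$. Write $\eta^2=\sum_n\|u_n\|_2^2$.

**Lemma A.5.** *For an admissible sequence, $\Gamma=\sum_nS_{Q^{(n)}}(|u_n|^2)$ satisfies*
$$\|\sqrt\Gamma\|_p\le C\big(\eta+\sqrt{p/d}\big).$$

*Proof.* Exactness in degree two gives $\int|XQv|^2\,d\nu(v)=2|X|^2/d$. By Cauchy–Schwarz, every smooth $\psi$ on the sphere therefore satisfies
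$$|\nabla S\psi|^2\le\tfrac2d\,S|\nabla\psi|^2.$$
For smooth $\varphi>0$, put $\psi_t=\log P_t\varphi$ and $\Psi_t=\frac d2S\psi_t$. Then
$$(\partial_t-\Delta)\Psi_t=\tfrac d2\,S|\nabla\psi_t|^2\ge|\nabla\Psi_t|^2.$$
So $e^{\Psi_t}$ is a supersolution of the heat equation, and
$$P_t\exp\big(\tfrac d2S\log\varphi\big)\le\exp\big(\tfrac d2S\log P_t\varphi\big).\tag{19}$$

Let $g_n=|u_n|^2/2$. Define $\varphi_n=e^{g_n}P_{t_n-t_{n+1}}\varphi_{n+1}$, with $\varphi_n=1$ after the last index. Apply (19) backwards in $n$, and then once more with $t\to\infty$ to integrate over $Q^{(0)}$. This yields
$$\mathbb Ee^{d\Gamma/4}\le\Big(\int\varphi_0\,d\sigma\Big)^{d/2}=(\mathbb Ee^G)^{d/2},\qquad G=\sum_ng_n(Q^{(n)}e_1).$$

We bound $\mathbb Ee^G$ by Khas'minskii's argument. The power $G^j$ is at most $j!$ times the sum of the products with $n_1\le\dots\le n_j$. The Markov property and admissibility then give $\mathbb EG^j\le j!\,2^{1-j}\,\mathbb EG$. Hence $\mathbb Ee^G\le1+2\mathbb EG=1+\eta^2$.

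It follows that $\mathbb P(\Gamma>2\eta^2+x)\le e^{-dx/4}$, which proves the lemma. ∎

### A.5 The martingale estimate

**Lemma A.6.** *For an admissible sequence, the function $H=\sum_nt_n^{r/2}P_{t_n}\mathcal D^*u_n$ satisfies*
$$\|SH\|_p\le C\big(\sqrt{p\theta_r}\,\eta+B_p\big).$$

*Proof.* Let $\xi_n$ be the increment of $W$ over $[t_0-t_n,\,t_0-t_{n+1}]$, divided by $\sqrt{t_n/2}$. Set
$$A_n=S_{Q^{(n)}}(u_n)\in V_r,\qquad F=\sum_n\langle A_n,\xi_n^{\otimes r}\rangle .$$
Let $M$ be a polynomial on $SO(d)$. The Markov property and (17), with $h=t_n/2$, give
$$\mathbb E[F\,M(Q_{t_0})]=\sum_nt_n^{r/2}\int\langle Su_n,\mathcal DP_{t_n}M\rangle\,dQ=\int(SH)\,M\,dQ .$$
Hence $SH(Q_{t_0})=\mathbb E[F\mid Q_{t_0}]$, and $\|SH\|_p\le\|F\|_p$.

By (8), we may replace the $\xi_n$ in $F$ by copies independent of the path. Given the path, the new sum is a Gaussian chaos whose coefficient tensor $\mathbf A=\bigoplus_nA_n$ is symmetric, traceless and block diagonal. Lemma A.3 gives
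$$|\mathbf A|^2\le C\theta_r\Gamma,\qquad\|\mathbf A\|_{(b)}=\max_n\|A_n\|_{(b)}\le C\Lambda_b\quad(1\le b\le m).$$
Apply (7) conditionally, using (16) and the fact that $\Lambda_b$ decreases in $b$. Taking the $L^p$ norm over the path, we obtain
$$\|F\|_p\le C\sqrt{p\theta_r}\,\|\sqrt\Gamma\|_p+C\sum_{s=2}^rp^{s/2}\Lambda_{\min\{s-1,m\}}.$$

By Lemma A.5 and $\theta_r\le\theta_{r-1}$, the first term is at most $C(\sqrt{p\theta_r}\,\eta+B_p)$. The second is a sum of terms $p^{s/2}d^{-j/2}\sqrt{\theta_{r-j}}$. If $j<m$, then $s\le j+1$, and such a term is at most $(p/d)^{j/2}\sqrt{p\theta_{r-j}}$. If $j=m$, it is at most $C(p/d)^m$ by (6). Both are bounded by $CB_p$. ∎

### A.6 End of the proof

Let $\beta$ be the convolution on $[0,\infty)$ of the functions $e^{\lambda_js}$, $0\le j<r$. Then
$$0\le\beta(s)\le s^{r-1}e^{\lambda_{r-1}s},\qquad\int_0^\infty\beta(s)e^{-\lambda s}\,ds=\prod_{j<r}(\lambda-\lambda_j)^{-1}\quad(\lambda>\lambda_{r-1}).$$
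By (12), the part of $f$ in harmonic degrees at least $r$ is
$$f_{\ge r}=\gamma^{-1}\int_0^\infty\beta(s)\,\mathcal D^*\mathcal DP_sf\,ds .$$
Exactness gives $\mathcal E(f)=Sf_{\ge r}$. We split the integral at $s=2/d$.

**Small times.** Substitute $s=2t$ and put $\chi(t)=2\gamma^{-1}t^{1-r}\beta(2t)$, which is at most $C$ for $t\le1/d$. This part of the integral equals
$$\int_{1/(2d)}^{1/d}\ \sum_{n\ge0}t_n^{r/2}P_{t_n}\mathcal D^*\big(\chi(t_n)a_{t_n}\big)\ \frac{dt_0}{t_0},\qquad t_n=2^{-n}t_0 .$$
The series converges uniformly because $f$ is a polynomial. By (18), for a small constant $c$, every initial segment of the sequence $c\,\chi(t_n)a_{t_n}$ is admissible, with $\eta\le Ce(f)$. Lemma A.6 and Minkowski's inequality give the required bound.

**Large times.** With $t_0=1/d$, the remaining part equals $t_0^{r/2}P_{t_0}\mathcal D^*u$, where
$$u=\gamma^{-1}d^r\int_{2/d}^\infty\beta(s)\,P_{s-2/d}\,a_{t_0}\,ds .$$
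This is a section, because $P_s$ commutes with $\mathcal D$. We have $\kappa-\lambda_{r-1}=r+d-3\ge d-1$ and $\kappa/d\le C$. So (13) gives, for $q=2$ and $q=\infty$,
$$\|u\|_q\le Cd^r\,\|a_{t_0}\|_q\int_0^\infty s^{r-1}e^{-(d-1)s}\,ds\le C\|a_{t_0}\|_q .$$
By (18), $\|u\|_\infty\le C$ and $\|u\|_2\le Ce(f)$. Lemma A.6, applied to the one-term sequence $cu$, completes the proof of Theorem 3.2. ∎

## B Proof of Proposition 3.3

**Part 1.** Partition the sphere into cells of measure at most $\eta$, with diameters smaller than the distance between any two nodes. Let $f$ be an independent fair sign on each cell. For every $Q$, the values $f(Qv_j)$ are independent signs $\epsilon_j$. By Khintchine's inequality, $\int f\,d\sigma$ has $L^p$ norm at most $\sqrt{p\eta}$. Average over $f$ and let $\eta\to0$ to get
$$\mathcal W_p(\nu)\ge\Big\|\sum_j\omega_j\epsilon_j\Big\|_p\ge\Big\|\frac1N\sum_j\epsilon_j\Big\|_p\ge c\sqrt{p/N}.\tag{20}$$
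The second step averages over permutations of the weights. The third uses $p\le d\le N$.

**Part 2.** Suppose $\omega_1\ge\alpha d^{-m}$. The first inequality in (20) gives $\mathcal W_p(\nu)\ge\alpha d^{-m}$. So we may assume that $p$ exceeds a constant depending on $m$ and $\alpha$.

Let
$$T(y)=\cos y-\sum_{j=0}^m\frac{(-1)^jy^{2j}}{(2j)!}.$$
This remainder has constant sign and satisfies $|T(y)|\le y^{2m+2}$. It also satisfies $|T(y)|\ge cy^{2m}$ for $|y|\ge1$. By exactness and positivity, for $|\lambda|\ge1$,
$$\Big|\int\cos(\lambda v^\top v_1)\,d(\nu-\sigma)\Big|\ge\omega_1|T(\lambda)|-\int|T(\lambda v^\top v_1)|\,d\sigma\ge\Big(c\alpha-\frac{C\lambda^2}d\Big)\frac{\lambda^{2m}}{d^m}.\tag{21}$$

Take $f(z)=\cos(a\sqrt d\,z_1)$, with $a\in(0,1)$ to be chosen. Put $\tau=e_1^\top Qv_1$, $\lambda=a\sqrt d\,\tau$ and $x=v^\top v_1$. Then
$$\mathbb E[f(Qv)\mid\tau]=\cos(\lambda x)\,\Psi(x),\qquad\Psi(x)=\mathbb E_\zeta\cos\Big(a\sqrt{d(1-\tau^2)(1-x^2)}\;\zeta_1\Big),$$
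where $\zeta$ is uniform on $S^{d-2}$. We have $d^j\,\mathbb E\zeta_1^{2j}/(2j)!\le1/j!$. The power series of $\Psi$ therefore shows that $\Psi-1$ and its first $2m$ derivatives are bounded by $Ca^2$ on $[-1,1]$.

For $|\lambda|\ge1$, the derivative of order $2m$ of $\cos(\lambda x)(\Psi(x)-1)$ is thus bounded by $Ca^2\lambda^{2m}$. By Taylor's formula and exactness, the integral of this function against $\nu-\sigma$ is at most $Ca^2\lambda^{2m}d^{-m}$ in absolute value. Combine this with (21), use $\lambda^2/d\le a^2$, and choose $a=a(m,\alpha)$ small. We get
$$\big|\mathbb E[\mathcal E(f)\mid\tau]\big|\ge c_{m,\alpha}\,\tau^{2m}\qquad\text{whenever }|\tau|\ge1/(a\sqrt d).$$
A coordinate of a uniform unit vector satisfies $\|\tau\|_p\ge c\sqrt{p/d}$ for $2\le p\le d$. Therefore
$$\|\mathcal E(f)\|_p\ge c_{m,\alpha}\big[c(p/d)^m-(a^2d)^{-m}\big],$$
which proves the claim for large $p$.

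**Part 3.** Consider the law of $z_1$ under $\sigma$. Its Gauss–Radau rule with $m+1$ nodes, one of them at 1, is positive and has degree $2m$. The weight at 1 is $1/\sum_{j\le m}p_j(1)^2$, where $p_j$ are the orthonormal polynomials of this law. Since $p_j(1)^2=\dim\mathcal H_j(\mathbb R^d)$, this weight is at least $\binom{d+m}m^{-1}\ge(2d)^{-m}$.

Put this weight at $e_1$. Replace each other node $x$ by a positive rule of degree $2m$ on the parallel $\{z_1=x\}$, which exists by Tchakaloff's theorem. The average of a polynomial of degree at most $2m$ over that parallel is a polynomial of degree at most $2m$ in $x$. So the resulting rule is exact. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Let $g(z)=\mathbb ER(t\mapsto f_{xy}(tz))$. Then $|g|\le1$ and $\int g\,d\sigma=k(x,y)$. The error of one copy of (2) is $X=\mathcal E(g)+Y$. Given $Q$, the variable $Y$ is a sum of independent centered terms bounded by $2\omega_j$. By (4), $\sum_j\omega_j^2\le Cd^{-m}$. Hoeffding's inequality and Theorem 3.1 give
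$$\|X\|_p\le C\sqrt{p/d^m}+C\min\{p/d,1\}^m\qquad(p\ge2).$$

Expand $\mathbb Ee^{sX}$ in moments, using $\mathbb EX=0$. The first term above contributes at most $e^{Cs^2/d^m}-1$. For the second, $mp\ge p+2m-2$ implies $\min\{p/d,1\}^{mp}\le(p/d)^{p+2m-2}$. For $|s|\le cd$ with $c$ small, its contribution is therefore at most
$$\frac{s^2}{d^{2m}}\sum_{p\ge2}\frac{c^{p-2}C^p\,p^{p+2m-2}}{p!}\le\frac{C's^2}{d^{2m}}.$$
Hence $\mathbb Ee^{sX}\le e^{Cs^2/d^m}$ for $|s|\le cd$. Chernoff's bound for $n$ independent copies finishes the proof. ∎

### C.2 Proof of Proposition 4.2

The error is a function of $z=x-y$ on the ball of radius $l$. Its Lipschitz constant is at most $1+n^{-1}\sum_{i,j}\omega_j|\rho_{ij}|$, which has mean at most $2\sqrt d$. With probability at least $1-\delta/2$, it is thus at most $4\sqrt d/\delta$.

Take a net of radius $\varepsilon\delta/(8\sqrt d)$ with at most $(1+16l\sqrt d/(\varepsilon\delta))^d$ points. Proposition 4.1 at accuracy $\varepsilon/2$ and a union bound give the first claim.

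For the converse, let $\omega_1\ge\alpha d^{-m}$ and evaluate the error at $z=aQ_1v_1$, where $0<a<1$. Given $Q_1$, the other $n-1$ copies are unbiased. The conditional mean of the error is therefore
$$\frac1n\,\mathbb E_\rho\int T(a\rho\,v^\top v_1)\,d(\nu-\sigma)(v),$$
with $T$ as in Appendix B. We have $|T(y)|\ge c(y^{2m}-1)$ and $\mathbb E\rho^{2m}\ge d^m$. Under $\sigma$, the variable $\rho\,v^\top v_1$ is standard normal. Since $T$ has constant sign, the conditional mean has absolute value at least
$$\frac1n\big[c\alpha(a^{2m}-d^{-m})-Ca^{2m+2}\big].$$
For small $a=a(m,\alpha)$ and large $d$, this is at least $c_{m,\alpha}/n$. Jensen's inequality gives the claim. ∎
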